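# Spectral Gradient Estimation Without a Density: A Characterization of Ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit distributions are often concentrated on sets of lower dimension, where no score exists. The Spectral Stein Gradient Estimator (SSGE) of Shi, Sun and Zhu is still well defined there, and it has been argued to adapt to the geometry of the support. We ask whether its spectral series converges. For the RBF kernel we settle this on closed hypersurfaces. On an ellipsoid the series converges for every smooth density, and on every other smooth closed hypersurface it diverges for a generic $C^\infty$ density. In any codimension, it diverges for almost every tanh generator whose last hidden layer and output are wider than its latent space. Divergence makes the estimator blow up whenever the number of eigenfunctions tends to infinity, however slowly. Projecting the Nyström gradients onto the tangent spaces restores convergence and gives the correct entropy gradient.

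## 1 Introduction

A generator that maps a low-dimensional latent variable into $\mathbb R^d$ defines a distribution with no Lebesgue density. Such distributions are a main reason for studying implicit models, and Shi et al. (2018) motivate SSGE by them. SSGE expands the score in the eigenfunctions of a kernel operator and obtains the coefficients by differentiating their Nyström extensions. Because these eigenfunctions are the features of kernel PCA, Shi et al. suggest that the estimator adapts to the geometry of the samples.

The error bounds for SSGE (Shi et al., 2018; Zhou et al., 2020) assume a density, but the construction does not need one. The Nyström formula extends each eigenfunction to all of $\mathbb R^d$, so it supplies derivatives normal to the support as well as along it. Every probability measure therefore has an SSGE series. On which supports does this series converge?

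It is tempting to answer that it converges on flat supports and diverges on curved ones. We show that the answer is algebraic instead. Among closed hypersurfaces, the series converges for all smooth densities exactly on the ellipsoids. Thus an ellipse is admissible, while a torus, a pair of concentric circles and the curve $x_1^4+x_2^4=1$ are not. To our knowledge this is the first convergence theory for SSGE on curved singular supports.

## 2 Background

### 2.1 The Spectral Stein Gradient Estimator

Throughout, $d\ge2$, $k(x,y)=\exp(-|x-y|^2/2\sigma^2)$, and $q$ is a probability measure on $\mathbb R^d$ with infinite support. The operator $Tf=\int k(\cdot,y)f(y)\,q(dy)$ on $L^2(q)$ is compact, positive and injective. Let $\mu_1\ge\mu_2\ge\dots>0$ be its eigenvalues and $\psi_j$ an orthonormal eigenbasis. The Nyström formula

$$\psi_j(x)=\mu_j^{-1}\int k(x,y)\psi_j(y)\,q(dy)\tag{1}$$

defines $\psi_j$ on all of $\mathbb R^d$. The *SSGE series* of $q$ is

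$$\sum_{j\ge1}\beta_j\psi_j,\qquad \beta_j=-\mathbb E_q\nabla\psi_j\in\mathbb R^d .\tag{2}$$

It converges in $L^2(q)$ exactly when $\mathcal I_\sigma(q):=\sum_j|\beta_j|^2$ is finite. Given i.i.d. samples $x^1,\dots,x^M$, the estimator $\hat g$ is the $J$th partial sum of (2) computed for their empirical measure.

### 2.2 Distributions on Manifolds

A *closed* submanifold $S\subset\mathbb R^d$ is $C^\infty$, compact, of positive dimension and without boundary. It need not be connected. Let $\mathcal D(S)$ be the set of strictly positive $C^\infty$ probability densities on $S$, with the $C^\infty$ topology. This is a Baire space. A property is *generic* if it holds outside a meagre set, and in particular it then holds on a dense set.

Let $\Pi(x)$ be the orthogonal projection onto $T_xS$ and $\mathbf H=\Delta_Sx$ the mean curvature vector. For $q=\rho\,dS$, the divergence theorem on $S$ (Simon, 1983) gives

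$$-\mathbb E_q[\Pi\nabla f]=\mathbb E_q[fg^\star],\qquad g^\star=\nabla_S\log\rho+\mathbf H .\tag{3}$$

If the samples move with velocity $X$, the intrinsic entropy $-\int_S\rho\log\rho\,dS$ changes at rate $\mathbb E_q\operatorname{div}_SX=-\mathbb E_q[X\cdot g^\star]$. So $g^\star$ takes the place of the score in the entropy gradient.

## 3 Main Results

### 3.1 A Convergence Criterion

**Proposition 1.** *We have $\mathcal I_\sigma(q)<\infty$ if and only if some $g\in L^2(q)^d$ satisfies*

$$\mathbb E_{x\sim q}\big[k(x,y)g(x)+\nabla_xk(x,y)\big]=0\quad\text{for all }y\in\operatorname{supp}q .\tag{4}$$

*In that case $g$ is the sum of (2).*

*Proof.* Put $\mathbf b(y)=-\mathbb E_q\nabla_xk(x,y)$. Differentiating (1) gives $\mu_j\beta_j=\langle \mathbf b,\psi_j\rangle_{L^2(q)}$. Hence $\sum|\beta_j|^2<\infty$ if and only if $\mathbf b=Tg$ for some $g\in L^2(q)^d$, and then $g=\sum\beta_j\psi_j$. Both $\mathbf b$ and $Tg$ are continuous, so they agree $q$-a.e. exactly when they agree on the support. ∎

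SSGE thus imposes Stein's identity only for kernels centred on the support. The series also governs the estimator.

**Proposition 2** (proof in Appendix A).

*(a) Suppose $\mathcal I_\sigma(q)=\infty$. Let the bandwidths and truncation levels, which may depend on the data, satisfy $\sigma_M\to\sigma$ and $J_M\to\infty$ almost surely. Then*
$$\frac1M\sum_{\ell=1}^M|\hat g(x^\ell)|^2\to\infty\quad\text{almost surely.}$$

*(b) Suppose $\mathcal I_\sigma(q)<\infty$ and the bandwidth is $\sigma$. Then for some sequence $J_M\to\infty$, $\hat g\to g$ in $L^2(q)$ in probability.*

Part (a) covers the median heuristic whenever the distance between two independent samples has a unique, positive median.

### 3.2 Theoretical Results

**Theorem 1** (Hypersurfaces, proof in Appendix B). *Let $S\subset\mathbb R^d$ be a closed hypersurface and fix $\sigma>0$.*

*(a) If $S$ is an ellipsoid, the SSGE series converges for every $\rho\in\mathcal D(S)$.*

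*(b) If $S$ is not an ellipsoid, the SSGE series diverges for generic $\rho\in\mathcal D(S)$.*

No convexity, curvature or algebraicity assumption is made on $S$. The word "generic" cannot be replaced by "every" (Section 5).

The reason for (a) is that the kernels centred on $S$ are Gaussian multiples of the exponentials $e^{x\cdot y/\sigma^2}$, $y\in S$. On an ellipsoid these all solve one elliptic equation of second order, so their boundary values determine their normal derivatives. For (b) we show that this can happen in no other way. Convergence forces $S$ to be algebraic, then forces the leading form of its equation not to vanish on most real lines, and finally forces the degree to be two.

For network generators there is no exceptional bandwidth.

**Theorem 2** (Generators, proof in Appendix C). *Let $q$ be the law of $G(\epsilon)$, where $\epsilon\sim\mathcal N(0,I_r)$ and*
$$G=\mathsf A_{n+1}\circ\tanh\circ\,\mathsf A_n\circ\dots\circ\tanh\circ\,\mathsf A_1,\qquad \mathsf A_l(z)=W_lz+c_l,\quad n\ge1.$$
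*Suppose that for each $l\le n$ the rows of $W_l$ are linearly independent over $\mathbb Q$, and that $\operatorname{rank}W_{n+1}>r$. Then $\mathcal I_\sigma(q)=\infty$ for every $\sigma>0$.*

The hypotheses hold for Lebesgue-almost all weights once the last hidden layer and the output both have dimension greater than $r$.

### 3.3 Gradient Estimation for Entropy

Even when the series converges, its sum need not be the field $g^\star$ that entropy optimization requires. A small modification repairs both defects.

**Proposition 3.** *Let $S$ be a closed submanifold of any codimension at least one, and fix $\sigma$.*

*(a) For generic $\rho\in\mathcal D(S)$, the series (2) does not converge to $g^\star$.*

*(b) For every $\rho\in\mathcal D(S)$, the series with coefficients $-\mathbb E_q[\Pi\nabla\psi_j]$ converges to $g^\star$ in $L^2(q)$.*

*Proof.* By (3), the coefficients in (b) are those of $g^\star$ in the basis $\psi_j$. For (a), fix $y\in S$. If (2) sums to $g^\star$, then (3) and (4) give
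$$\int_S(I-\Pi(x))(y-x)\,k(x,y)\rho(x)\,dS=0 .$$
The integrand is nonzero at a point $x$ farthest from $y$. This is therefore a nontrivial linear condition on $\rho$, and it defines a closed nowhere dense set. ∎

For a generator that is an embedding, $\Pi$ projects onto the column space of its Jacobian, so the modified coefficients can be computed from samples. The proof of Proposition 2(b) applies to them unchanged.

## 4 Related Work

**Kernel Score Estimators.** The closest work is that of Zhou et al. (2020). They identify SSGE with spectral cut-off regularization, relate it to the estimator of Li and Turner (2018), and prove rates for distributions with a density. Appendix A uses their operator formulation, which builds on Rosasco et al. (2010).

**Scores on Manifolds.** Song and Ermon (2019) observed that score matching struggles on low-dimensional data, and Loaiza-Ganem et al. (2024) noted the lack of a theory for this misspecification. Recent analyses treat the score after Gaussian noise has been added (Li et al., 2025; Li and Yao, 2026; Rawal, 2026). Our setting has no added noise and a fixed kernel. The tangential identity behind Proposition 3 is classical and underlies score matching on manifolds (Mardia et al., 2016). Altschuler and Parrilo (2021) show that algebraic supports improve low-rank approximation of kernels, which concerns values on the support and not normal derivatives.

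**Complex-Analytic Methods.** Locating the zeros of a Fourier–Laplace transform by stationary phase, and dividing the transform by a polynomial, are techniques from the Pompeiu problem (Brown et al., 1973; Berenstein, 1980). The proof of Theorem 2 borrows the use of analyticity and rational independence from work on network identifiability (Fefferman, 1994; Vlačić and Bölcskei, 2019).

## 5 Examples

**The Sphere.** Let $q$ be uniform on $|x|=R$. The constant and linear functions are eigenfunctions of $T$, and the ratio of their eigenvalues is $I_{d/2-1}(u)/I_{d/2}(u)$. Here $u=R^2/\sigma^2$ and $I_\nu$ is the modified Bessel function. Since $\mathbf b(y)=\sigma^{-2}\big((Tx)(y)-y\,(T1)(y)\big)$, we get
$$g(x)=-\frac1{\sigma^2}\Big(\frac{I_{d/2-1}(u)}{I_{d/2}(u)}-1\Big)x,\qquad\text{whereas}\qquad g^\star(x)=-\frac{d-1}{R^2}\,x .$$
Thus $g\to\frac12g^\star$ as $\sigma\to0$, and $g\to\frac d{d-1}g^\star$ as $\sigma\to\infty$.

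**Two Concentric Spheres.** For a rotation-invariant density, $\mathbf b_i$ lies in the two-dimensional $T$-invariant space of functions $c(|y|)y_i$. So $\mathbf b_i$ is in the range of $T$ and the series converges. By Theorem 1, arbitrarily small $C^\infty$ perturbations of this density make it diverge.

## 6 Discussion

**Connection to Kernel PCA.** Kernel PCA uses only the values of the eigenfunctions on the support. Proposition 3(b) shows that these values and their tangential derivatives do give the right answer. The failure of SSGE comes entirely from the normal derivatives supplied by (1).

**Connection to Hyperparameter Selection.** Shi et al. choose $J$ by retaining a fraction $\bar r<1$ of the trace. This keeps $J$ bounded as $M\to\infty$ and so hides the divergence. On the distributions above, the large-sample output then grows without bound as $\bar r\to1$.

**Connection to the Dirichlet Problem.** Khavinson and Shapiro (1992) conjectured a characterization of ellipsoids by the harmonic extension of polynomial or entire data. Theorem 1 is a different statement, since here the differential equation is not fixed in advance but is determined by the surface. We neither use nor address their conjectures.

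## 7 Conclusion

Among closed hypersurfaces, the SSGE series converges for all smooth densities only on ellipsoids. It also diverges for typical tanh generators, and a tangential projection removes the problem on closed manifolds. We have not classified the admissible manifolds of higher codimension or treated ReLU generators. Theorem 1(b), unlike Theorem 2, is proved only for a bandwidth that does not depend on the density.

---

## Appendix A: Proof of Proposition 2

Let $\mathcal H$ be the RKHS of $k$, $k_x=k(x,\cdot)$, and $\Gamma=\mathbb E_q[k_x\otimes k_x]$. The nonzero eigenpairs of $\Gamma$ are $(\mu_j,\sqrt{\mu_j}\psi_j)$. Also $\mathbf b_i=-\mathbb E_q\partial_{x_i}k_x$ lies in $\mathcal H$, and $\langle\mathbf b_i,\psi_j\rangle_{\mathcal H}=\beta_{ij}$, the $i$th entry of $\beta_j$.

Fix $J$ with $\mu_J>\mu_{J+1}$; there are infinitely many such $J$. Let $\theta$ be continuous, equal to $0$ near $[0,\mu_{J+1}]$ and to $1/\mu$ near $[\mu_J,1]$. Then
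$$\theta(\Gamma)\mathbf b_i=\sum_{j\le J}\beta_{ij}\psi_j,\qquad \langle\mathbf b_i,\theta(\Gamma)\mathbf b_i\rangle_{\mathcal H}=\sum_{j\le J}\beta_{ij}^2 .$$
By the strong law in Hilbert spaces, the empirical versions $\hat\Gamma,\hat{\mathbf b}_i$ converge almost surely in norm. The same formulas therefore hold for the empirical quantities when $M$ is large, and both right-hand sides converge. A diagonal argument gives (b).

Using bandwidth $\sigma_M$ amounts to multiplying the data by $\sigma/\sigma_M$, up to a factor tending to $1$ in each $\hat\beta_j$. The maps $x\mapsto k_x\otimes k_x$ and $x\mapsto\partial_{x_i}k_x$ are bounded and Lipschitz, so this does not change the limits. The quantity in (a) equals $\sum_{j\le J_M}|\hat\beta_j|^2$. Its lower limit is thus at least $\sum_{j\le J}|\beta_j|^2$ for every $J$ as above. ∎

## Appendix B: Proof of Theorem 1

By scaling, take $\sigma=1$. Let $\nu$ be a unit normal field on $S$, and let $V$ be the span of the functions $e^{x\cdot y}$, $y\in S$. With $w=e^{-|x|^2/2}\rho$, condition (4) reads

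$$\int_Sw\nabla F\,dS=-\int_Sw\,(g-x)F\,dS\qquad(F\in V).\tag{5}$$

### B.1 Ellipsoids

Translate so that $S=\{x^\top Qx=1\}$ with $Q$ positive definite. Every $F\in V$ solves $\operatorname{div}(Q\nabla F)=F$. For $f\in C^\infty(S)$, let $u$ be the smooth solution of this equation inside $S$ with boundary values $f$, and put $\Lambda f=Q\nu\cdot\nabla u$. Green's formula gives $\int_Sf\,Q\nu\cdot\nabla F=\int_S(\Lambda f)F$.

Write $e_i=c_iQ\nu+X_i$, where $c_i=\nu_i/\nu^\top Q\nu$ and $X_i$ is tangent. Then (5) holds with the smooth function
$$g_i=x_i+w^{-1}\big[\operatorname{div}_S(wX_i)-\Lambda(wc_i)\big].$$
This proves (a).

### B.2 Preliminaries for the Converse

We use the following known facts.

**(F1)** For $\tau\in L^2(S)$ and $R>0$, $\int_{|\xi|\le R}|\widehat{\tau\,dS}(\xi)|^2d\xi\le CR\|\tau\|_{L^2}^2$ (Hörmander, 1990, Theorem 7.1.26).

**(F2)** Any union of irreducible components of the zero set of a nonzero entire function of order at most $1$ on $\mathbb C^d$ is the zero set of an entire function of order at most $1$ (Stoll, 1953; Lelong, 1964).

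**(F3)** A $C^\infty$ submanifold contained in a real-analytic set of the same dimension is real-analytic (Malgrange, 1966, Chapter VI, Proposition 3.11).

**(F4)** Let $u$ be a distribution supported in a compact convex set $K$, and $P$ a polynomial such that $u(e^{\zeta\cdot x})/P(\zeta)$ is entire. Then for some $C$ and $n$, $|u(\phi)|\le C\sum_{|\gamma|\le n}\sup_K|\partial^\gamma P(\partial)\phi|$ for all smooth $\phi$ (Hörmander, 1990, Theorems 7.3.2 and 2.3.10).

**(F5)** If $\chi_0\in C_c^\infty(\mathbb R^n)$ and $\chi_0(0)=1$, then $\int\chi_0(u)e^{-t|u|^2}du=(\pi/t)^{n/2}(1+O(1/|t|))$ uniformly in $\operatorname{Re}t\ge0$. This follows from Parseval's formula.

**(F6)** The real points of a complex analytic set of dimension at most $d-2$ have Hausdorff dimension at most $d-2$. They therefore contain no open piece of $S$.

From now on, assume that the series converges on a non-meagre subset of $\mathcal D(S)$. We must show that $S$ is an ellipsoid.

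**Lemma 1.** *There are an integer $s$ and a real Hilbert–Schmidt operator $D:H^s(S)\to L^2(S)$ such that*
$$\int_Sa\,\partial_\nu F\,dS=\int_S(Da)F\,dS\qquad(a\in H^s(S),\ F\in V).$$

*Proof.* Define $N(w)=\sup\{|\int_Sw\nabla F|:F\in V,\ \|F\|_{L^2(S)}\le1\}$. This is a lower semicontinuous seminorm on $C^\infty(S)$ with values in $[0,\infty]$. By (5), $N(e^{-|x|^2/2}\rho)$ is finite whenever the series converges. Hence one of the closed sets $\{\rho:N(e^{-|x|^2/2}\rho)\le n\}$ has interior in $\mathcal D(S)$.

By homogeneity, $N$ is bounded on an open subset of $C^\infty(S)$, so $N(w)\le C\|w\|_{H^s}$ for some $s$. Apply this to $w=a\nu_i$, sum over $i$, and use the Riesz representation theorem to obtain a bounded $D$. Increasing $s$ by more than $(d-1)/2$ makes it Hilbert–Schmidt. ∎

Define compactly supported distributions and an analytic set by
$$u_a(\phi)=\int_S\big(a\,\partial_\nu\phi-(Da)\phi\big)dS,\qquad Z=\{\zeta\in\mathbb C^d:u_a(e^{\zeta\cdot x})=0\text{ for all }a\in H^s\}.$$
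Then $S\subset Z$. Since $u_1\ne0$, the set $Z$ lies in the zero set of a nonzero entire function of exponential type.

Let $(a_l)$ be a real orthonormal basis of $H^s(S)$. Put $\tau=(Da_l)_l\in L^2(S;\ell^2)$ and $L(\zeta)=\int_Se^{\zeta\cdot x}\tau\,dS\in\ell^2$. For $\omega\in\mathbb R^d\setminus\{0\}$ and $\operatorname{Re}t\ge0$, set $h(\omega)=\max_S\omega\cdot x$ and
$$A(t,\omega)=\big\|\partial_\nu e^{t(\omega\cdot x-h(\omega))}\big\|_{H^s(S)^*},\qquad B(t,\omega)=\big|e^{-th(\omega)}L(t\omega)\big| .$$
By the definition of $Z$,

$$t\omega\in Z\ \Longrightarrow\ A(t,\omega)=B(t,\omega).\tag{6}$$

We bound $B$ from above and $A$ from below. Write $\kappa=(d-2)/2$. When $d=2$, the variable $\alpha\in\mathbb R^{d-2}$ below is absent.

### B.3 Upper and Lower Bounds

**Lemma 2.** *(i) For almost every $\omega$, $B(t,\omega)=O(|t|^{1/4-\kappa})$ as $|t|\to\infty$.*

*(ii) In any orthonormal coordinates, the following holds for almost every $\alpha\in\mathbb R^{d-2}$ and every $N\in\mathbb N$. The function*
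$$B^*_\alpha(r)=r^\kappa\sup\{B(t,\pm(1,\alpha,b)):|t|=r,\ \operatorname{Re}t\ge0,\ |b|\le N\}$$
*satisfies $\liminf_{r\to\infty}B^*_\alpha(r)<\infty$.*

*Proof.* Let $W(\xi)=|L(i\xi)|^2+|(\nabla L)(i\xi)|^2$. Applying (F1) to the components of $\tau$ and $x_j\tau$ gives $\int_{|\xi|\le R}W\le CR$. Note also that $t\mapsto e^{-th(\omega)}L(t\omega)$ is holomorphic and bounded on $\operatorname{Re}t\ge0$.

(i) We have $\int_{|\xi|\ge1}W(\xi)|\xi|^{-3/2}d\xi<\infty$. In polar coordinates this gives
$$\int_{|\eta|\ge1}W(\eta\omega)|\eta|^{2\kappa-1/2}d\eta<\infty$$
for almost every $\omega$. The Sobolev inequality on unit intervals yields $|L(i\eta\omega)|=O(|\eta|^{1/4-\kappa})$. Now apply the Phragmén–Lindelöf principle to $(1+t)^{\kappa-1/4}e^{-th(\omega)}L(t\omega)$.

(ii) Put $Y_\alpha(\eta)=|\eta|^\kappa\sup_{|b|\le N}|L(i\eta(1,\alpha,b))|$, which is even in $\eta$ because $\tau$ is real. Let $O\subset\mathbb R^{d-2}$ be a ball. The map $(\eta,\alpha)\mapsto(\eta,\eta\alpha)$ has Jacobian $|\eta|^{2\kappa}$. Bounding the supremum by the Sobolev inequality in the last coordinate, we get for $R\ge1$

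$$\int_O\int_{|\eta|\le R}Y_\alpha(\eta)^2\,d\eta\,d\alpha\le C\int_{|\xi|\le CR}W\le CR .\tag{7}$$

For $\omega=\pm(1,\alpha,b)$, represent the bounded function $t^\kappa(1+\varepsilon t)^{-\kappa}e^{-th(\omega)}L(t\omega)$ by its Poisson integral and let $\varepsilon\to0$. This gives
$$|t|^\kappa B(t,\omega)\le\frac1\pi\int\frac{\operatorname{Re}t}{|t-i\eta|^2}\,Y_\alpha(\eta)\,d\eta .$$
If $|t|=r\in[R,2R]$, then $\big|r-|\operatorname{Im}t|\big|\le\operatorname{Re}t$. So the part of the integral with $|\eta|\le4R$ is bounded by a multiple of the Hardy–Littlewood maximal function $\mathcal M$ at $r$. Cauchy–Schwarz bounds the remaining part, and we obtain
$$B^*_\alpha(r)^2\le C\,\mathcal M\big(Y_\alpha\mathbf 1_{[-4R,4R]}\big)(r)^2+CR\int_{|\eta|>4R}Y_\alpha(\eta)^2\eta^{-2}d\eta .$$
The maximal theorem and (7) now give $\int_OR^{-1}\int_R^{2R}B_\alpha^*(r)^2\,dr\,d\alpha\le C$. Fatou's lemma finishes the proof. ∎

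The extreme points of $S$ may be degenerate. The next lemma handles one degenerate direction.

**Lemma 3.** *Let $\phi_n\to\phi\not\equiv0$ uniformly on $|z|<4\delta$, all holomorphic, with $\phi\neq0$ on $|z|=\delta$. Suppose that $\phi_n$ is real and nonpositive on the real axis, and that $\phi_n(y_n)=0$ for real $y_n\to0$. Let $\operatorname{Re}t_n\ge0$ and $|t_n|\to\infty$. Let $\chi\in C_c^\infty(-3\delta,3\delta)$ equal $1$ on $[-2\delta,2\delta]$. Then there is no constant $C$ such that*

$$\Big|t_n\int c\,\chi\,e^{t_n\phi_n}dy\Big|\le C\|c\|_{C^s[-3\delta,3\delta]}\quad\text{for all }n\text{ and all smooth }c.\tag{8}$$

*Proof.* Assume (8), take $n$ large, and write $t=t_n$. For nonreal $z$ with $|z|\le\delta$, let
$$\mathcal C(z)=\int\frac{\chi(y)e^{t\phi_n(y)}}{y-z}\,dy .$$
The numerator has $C^1$ norm $O(|t|)$, so $|\mathcal C|=O(|t|)$. By Plemelj's formula, $\mathcal C(y_n+i0)-\mathcal C(y_n-i0)=2\pi i$. Integration by parts gives
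$$\mathcal C'(z)-t\phi_n'(z)\mathcal C(z)=\int\frac{\chi'e^{t\phi_n}}{y-z}\,dy+t\int\frac{\phi_n'(y)-\phi_n'(z)}{y-z}\,\chi e^{t\phi_n}dy .$$
By (8), the right side is bounded uniformly in $n$ and $z$. Hence $|(\mathcal Ce^{-t\phi_n})'|\le C|e^{-t\phi_n}|$.

Take $|\theta|<\pi/4$ such that the ray $e^{i\theta}(0,\infty)$ contains no critical value of $t\phi_n$ on $|z|\le\delta$. This excludes finitely many $\theta$. The zero $y_n$ has even order, so the lifts of the ray under $t\phi_n$ leave $y_n$ in pairs of opposite directions.

On these lifts $\operatorname{Re}t\phi_n>0$, while $\operatorname{Re}t\phi_n\le0$ on the real axis. So the initial directions are not real, and the lifts never return to the real axis. There is thus one lift in each half-plane, and each continues until it reaches $|z|=\delta$, where $|\phi_n|$ is bounded below. Integrating $(\mathcal Ce^{-t\phi_n})'$ along these two lifts gives, for some $c_0>0$,
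$$2\pi\le C|t|e^{-c_0|t|}+C\int_{\{|z|\le\delta,\ \arg t\phi_n=\theta\}}e^{-|t\phi_n|/2}\,|dz| .$$
Average over $\theta$ and use the coarea formula:
$$2\pi\le o(1)+C\iint_{|z|\le\delta}e^{-|t_n\phi_n|/2}\,\Big|\frac{\phi_n'}{\phi_n}\Big|\,d\mathrm{Area}.$$
By Hurwitz's theorem, $\phi_n'/\phi_n$ is a uniformly bounded function plus a bounded number of terms $1/(z-z_j)$. It is therefore bounded in $L^{3/2}$. The factor $e^{-|t_n\phi_n|/2}$ tends to $0$ in $L^3$ by dominated convergence. The right side tends to $0$, a contradiction. ∎

Call $\omega$ *tame* if $x\mapsto\omega\cdot x$ has countably many critical points on $S$, and its Hessian has rank at least $d-2$ at each.

**Lemma 4.** *(i) For almost every $\omega$, $A(t,\omega)\ge c_\omega|t|^{1/2-\kappa}$ for large $|t|$, with $c_\omega>0$.*

*(ii) Suppose $S$ is real-analytic and $\omega$ is tame. If $\omega_n\to\omega$, $\operatorname{Re}t_n\ge0$ and $|t_n|\to\infty$, then $|t_n|^\kappa A(t_n,\omega_n)\to\infty$.*

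*Proof.* (i) By Sard's theorem for the Gauss map, for almost every $\omega$ the function $\omega\cdot x$ has a nondegenerate maximum. Near it, $\omega\cdot x=h(\omega)-|u|^2$ in suitable coordinates $u\in\mathbb R^{d-1}$. Test against the function $a$ defined by $a\,(\omega\cdot\nu)\,dS=\chi_0(u)\,du$. By (F5), the result has modulus comparable to $|t|^{1-(d-1)/2}=|t|^{1/2-\kappa}$.

(ii) Suppose the quantity is bounded along a subsequence. We may assume that maximizers of $\omega_n\cdot x$ converge to a maximizer $p$ of $\omega\cdot x$. Apply the analytic Morse lemma with parameters in $d-2$ nondegenerate directions at $p$. It gives coordinates $(u,y)\in\mathbb R^{d-2}\times\mathbb R$, depending analytically on the direction, in which
$$\omega_n\cdot x-h(\omega_n)=\phi_n(y)-|u|^2,\qquad \omega\cdot x-h(\omega)=\phi(y)-|u|^2 .$$
Tameness gives $\phi\not\equiv0$, so the hypotheses of Lemma 3 hold for a suitable small $\delta$.

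Test against the function $a$ defined by $a\,(\omega_n\cdot\nu)\,dS=\chi_0(u)c(y)\chi(y)\,du\,dy$. Its $H^s$ norm is at most $C\|c\|_{C^s}$, and the result is
$$t_n\int\chi_0e^{-t_n|u|^2}du\int c\,\chi\, e^{t_n\phi_n}dy .$$
By (F5) the first integral has modulus comparable to $|t_n|^{-\kappa}$. Thus (8) holds, contradicting Lemma 3. ∎

### B.4 The Hypersurface Is Algebraic

**Lemma 5.** *$S$ is real-analytic. There is a nonzero real polynomial $P$ that vanishes on $S$ and for which $u_a(e^{\zeta\cdot x})/P(\zeta)$ is entire for every $a$. In particular $\{P=0\}\subset Z$.*

*Proof.* Apply (6) and Lemmas 2(i) and 4(i) to $\pm\omega$. For almost every real $\omega$, they show that $\{t\in\mathbb C:t\omega\in Z\}$ is bounded. This set is analytic, so it is finite.

Let $X$ be the union of the components of $Z$ of dimension $d-1$. By (F6), $X$ contains a dense subset of $S$, hence all of $S$. By (F2), $X=\{\Phi=0\}$ with $\Phi$ of order at most $1$. Hadamard's theorem shows that for almost every $\omega$, $\Phi(t\omega)$ is a polynomial in $t$ times $e^{\gamma t}$ for some $\gamma\in\mathbb C$.

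Thus $\Psi(\zeta)=\Phi(\zeta)\Phi(-\zeta)$ is a polynomial on almost every line $\mathbb C\omega$. For some $n$, its degree is at most $n$ for a set of real $\omega$ of positive measure. The homogeneous Taylor terms of $\Psi$ of degree above $n$ vanish on that set, so they vanish identically. Hence $\Psi$ is a nonzero polynomial vanishing on $S$, and (F3) shows that $S$ is analytic.

Let $P$ be a nonzero polynomial of least degree vanishing on $S$. Taking a real or imaginary part, we may assume that it is real. By minimality, each complex irreducible factor of $P$ is simple and vanishes on an open piece of $S$. The zero set of such a factor is an irreducible analytic set, and by (F6) its intersection with $Z$ has dimension $d-1$. So it is contained in $Z$. Since $P$ is square-free, it divides every $u_a(e^{\zeta\cdot x})$. ∎

Let $m$ be the degree of $P$ and $P_m$ its leading form. Rotate the coordinates so that $P_m(e_d)\ne0$ and $x_d$ has a unique, nondegenerate maximum on $S$, at a point $p$. Almost every direction has these properties, by Sard's theorem and the almost everywhere differentiability of $h$.

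**Lemma 6.** *For almost every $\alpha\in\mathbb R^{d-2}$, the polynomial $b\mapsto P_m(1,\alpha,b)$ has no real root.*

*Proof.* Write $\omega_b=(1,\alpha,b)$. We first show that for almost every $\alpha$, all the vectors $\pm\omega_b$ are tame. The critical set $\Sigma$ of the Gauss map is analytic and contains no component of $S$. It is therefore a countable union of manifolds of dimension at most $d-2$.

Apply Sard's theorem on each of them to the map $(\nu_2,\dots,\nu_{d-1})/\nu_1$, defined where $\nu_1\ne0$. If $\alpha$ is a common regular value, its preimage in $\Sigma$ is countable, and $d\nu$ has rank at least $d-2$ there. The critical points of $\omega_b\cdot x$ lie either in this preimage or outside $\Sigma$, and the latter are nondegenerate and isolated. This proves tameness.

Fix such an $\alpha$ that also satisfies Lemma 2(ii), and suppose $P_m(\omega_{b_0})=0$. Take $N>|b_0|+1$ and $r_n\to\infty$ with $B_\alpha^*(r_n)$ bounded. We claim that for some $\varepsilon>0$ and all large $n$,
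$$P(t\omega_b)\ne0\qquad\text{whenever }|t|=r_n\text{ and }|b-b_0|\le\varepsilon .$$
Otherwise there are zeros $t_n\omega_{b_n}\in Z$ along a subsequence, with $|t_n|=r_n$ and $b_n\to b_0$. Changing the signs of both factors if necessary, we may assume $\operatorname{Re}t_n\ge0$. Then (6) contradicts Lemma 4(ii).

By the argument principle, the number of zeros of $t\mapsto P(t\omega_b)$ in $|t|<r_n$ is constant for $|b-b_0|\le\varepsilon$. At $b_0$ the polynomial has degree less than $m$, so this number is less than $m$. Since $P_m(e_d)\neq0$, some $b$ in the interval has $P_m(\omega_b)\ne0$. For that $b$ the number equals $m$ when $n$ is large, a contradiction. ∎

### B.5 The Degree Is Two

Fix $\eta=(1,\alpha)\in\mathbb R^{d-1}$ as in Lemma 6. The real polynomial $P_m(\eta,\cdot)$ has degree $m$ and no real root. So $m$ is even, and $m/2$ roots lie in each half-plane.

**Lemma 7.** $m=2$.

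*Proof.* Suppose $m\ge4$. We construct approximate solutions of $P(\partial)\phi=0$ that vanish on $S$ but have a large normal derivative.

Near $p=(p',p_d)$, write $S$ as a graph $x_d=f(x')$, with $f$ strictly concave and $\nabla f(p')=0$. Put $y=f(x')-x_d$ and $K=\operatorname{conv}S$. Since $p$ is the unique maximizer of $x_d$, the tangent planes at nearby points support $K$. Hence $y\ge0$ on the part of $K$ above a small ball $O$ around $p'$.

For a function $w(x',z)$ and $\lambda>0$,
$$P(\partial)\big[e^{i\lambda\eta\cdot x'}w(x',\lambda y)\big]=e^{i\lambda\eta\cdot x'}\sum_{l=0}^m\lambda^{m-l}(\mathcal L_lw)(x',\lambda y).$$
Here the $\mathcal L_l$ are differential operators whose coefficients depend only on $x'$, and
$$\mathcal L_0=P_m\big(i\eta+\nabla f(x')\,\partial_z,\,-\partial_z\big).$$
At $x'=p'$, the characteristic roots of this ordinary differential operator are the numbers $-ib$ with $P_m(\eta,b)=0$. None is purely imaginary, and $m/2\ge2$ have negative real part. After shrinking $O$, the same holds on all of $O$. Let $\mathcal L^-$ be the monic factor of $\mathcal L_0$ that collects the roots with negative real part. Its coefficients are smooth in $x'$.

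Take $\chi\in C_c^\infty(O)$ equal to $1$ near $p'$. Let $\mathcal W$ consist of the restrictions to $z\ge0$ of Schwartz functions supported in $\operatorname{supp}\chi\times\mathbb R$. For any $v\in\mathcal W$, we can solve $\mathcal L_0w=v$ in $\mathcal W$ while prescribing smooth data $w(x',0)$ and $\partial_zw(x',0)$ supported in $\operatorname{supp}\chi$. Indeed, dividing the Fourier transform in $z$ of an extension of $v$ by the symbol gives one solution. Adding a solution of $\mathcal L^-w=0$ then adjusts the two initial values, because $\mathcal L^-$ has order at least two.

We can therefore choose $w_0,w_1,\ldots\in\mathcal W$ recursively so that
$$\sum_{l\le \min(j,m)}\mathcal L_lw_{j-l}=0,\qquad w_j(x',0)=0,\qquad \partial_zw_j(x',0)=\delta_{j0}\,\chi(x').$$
Let $\phi_\lambda=e^{i\lambda\eta\cdot x'}\sum_{j\le N}\lambda^{-j}w_j(x',\lambda y)$, extended smoothly to $y<0$. Then $\phi_\lambda=0$ on $S$. On $K$, the derivatives of $P(\partial)\phi_\lambda$ of order at most $n$ are $O(\lambda^{m+n-N-1})$.

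By Lemma 5 and (F4), $u_a(\phi_\lambda)=O(\lambda^{m+n-N-1})$, where $n$ depends only on $a$. On the other hand, since $\phi_\lambda$ vanishes on $S$,
$$u_a(\phi_\lambda)=\pm\lambda\int a\,\chi\,(1+|\nabla f|^2)\,e^{i\lambda\eta\cdot x'}dx' .$$
As $N$ is arbitrary, this integral decays faster than every power of $\lambda$, for every $a\in H^s(S)$.

Now choose $a$ so that the amplitude is $\chi_1(x')\,(\eta\cdot(x'-p'))_+^{s+1}$, where $\chi_1\ge0$ is smooth, positive at $p'$, and supported where $\chi=1$. This $a$ belongs to $C^s$. Repeated integration by parts shows that the integral is asymptotic to a nonzero multiple of $\lambda^{-s-2}$, a contradiction. ∎

**Proof of Theorem 1(b).** By Lemmas 5 and 7, $S$ lies in the zero set of a real quadratic $P$. Suppose $P_2(e)=0$ for some real $e\ne0$, so that $P$ is affine on every line with direction $e$. Let $\Omega$ be the bounded region enclosed by a component of $S$. Each such line through a point of $\Omega$ meets $S$ at least twice, so $P$ vanishes on it. Then $P=0$ on $\Omega$, which is impossible.

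Hence $P_2$ is definite and $\{P=0\}\cap\mathbb R^d$ is an ellipsoid. The hypersurface $S$ is open and closed in it, so the two coincide. ∎

## Appendix C: Proof of Theorem 2

**Lemma 8.** *Let $\Phi$ be real-analytic on $\mathbb R^N$, and let the $N$ rows of $W$ be linearly independent over $\mathbb Q$. If $\Phi(\tanh(Wz+c))=0$ for all $z$, then $\Phi\equiv0$.*

*Proof.* Choose $e$ outside countably many hyperplanes, so that the entries of $\gamma=We$ are linearly independent over $\mathbb Q$. Let $\varepsilon_j=\operatorname{sign}\gamma_j$. Along $z=te$,
$$\tanh(\gamma_jt+c_j)=\varepsilon_j\frac{1-v_j}{1+v_j},\qquad v_j=e^{-2|\gamma_j|t-2\varepsilon_jc_j}.$$
Expand $\Phi$ as a power series in $v$ near $v=0$. As $t\to\infty$, distinct monomials decay at distinct exponential rates, and only finitely many rates lie below any bound. If some coefficient were nonzero, the slowest such monomial would dominate the sum, which could then not vanish. So $\Phi=0$ near $(\varepsilon_j)_j$, and hence everywhere. ∎

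**Proof of Theorem 2.** Suppose $\mathcal I_\sigma(q)<\infty$. The left side of (4) is a real-analytic function of $y\in\mathbb R^d$ that vanishes on the image of $G$. Applying Lemma 8 to each layer in turn, starting from the first, shows that it vanishes on the whole range of $\mathsf A_{n+1}$.

Identify this affine space, which contains the support of $q$, with $\mathbb R^{r'}$, where $r'=\operatorname{rank}W_{n+1}>r$. For each coordinate $i$ of $\mathbb R^{r'}$, equation (4) says that the convolution of $g_iq-\partial_iq$ with a Gaussian vanishes on $\mathbb R^{r'}$. Taking Fourier transforms gives $\partial_iq=g_iq$.

Thus the gradient of $q$ is a finite measure. The mollifications of $q$ are then Cauchy in $L^1$, so $q$ is absolutely continuous on $\mathbb R^{r'}$. But $q$ is carried by the smooth image of $\mathbb R^r$, which is a null set. This is a contradiction. ∎
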